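\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\p}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{On the Finite-Sample Limits of Testing Predictive Ability\\ with Intraday Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent High-frequency proxies make comparisons of variance forecasts more powerful. We ask how much \textit{any} test of predictive ability can gain from intraday prices, if it must keep its level in finite samples given only bounds on the mean and the $p$-th moment ($p\geq2$) of intraday trading gains. The smallest expected loss difference that can be detected in $n$ days turns out to be $\inf_K\{R(K)/\sqrt n+\kappa K\}$. Here, $R(K)$ is the standard deviation that remains when the loss difference is optimally hedged with positions of size at most $K$, and $\kappa$ is explicit. The formula holds up to constants that depend only on the error probabilities, and up to a remainder that is of order $1/n$ for bounded loss differences. It applies to each alternative that meets the bounds with a factor two to spare, at any sampling frequency and under any serial dependence. For backtests of bounded value-at-risk forecasts with $m$ returns per day, martingale prices under the null and conditionally Brownian prices under the alternative, the boundary is of order $n^{-1/2}m^{-1/4}+n^{-(2p-1)/(3p)}$. An explicit test attains it when the daily variances are only known to lie in a compact subinterval of $(0,\infty)$. Thus, for $p>2$, intraday data beat the root-$n$ rate, but the gain saturates in $m$. In the same setting, understated expected shortfall is detectable at the faster rate $n^{-(p-1)/p}$ if $m$ is large.\\

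\noindent\textbf{Keywords:} Backtesting, Detection Boundary, Hedging, High-Frequency Data, Predictive Ability\\
\noindent\textbf{JEL classification:} C12, C52, C53, C58
\end{abstract}

\section{Motivation}

The tests of \citet{DM95} and \citet{GW06} decide between two forecasts by averaging loss differences. In finance, these differences are so noisy that years of daily returns may not settle the comparison. For variance forecasts there is a well-known remedy: the squared daily return is replaced by realized variance \citep{AB98,Pat11}.

\citet{HD21} explain both the success and the narrow scope of this remedy. They show that a more precise conditionally unbiased proxy raises local power. They also show that only losses for the mean are \textit{exactly robust}, in the sense that inserting any such proxy leaves expected loss differences unchanged. For quantiles, and hence for value-at-risk (VaR), they find that the proxy would need to have the same distribution as the target. \citet{HK23} extend the positive results to moments and their ratios, and \citet{LP18} give conditions under which the error in a high-frequency proxy is asymptotically negligible. For tail forecasts judged by the outcomes alone, \citet{Coe26} shows that the required sample size is governed by the number of exceedances and can grow like the inverse square of the effect.

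This leaves a basic question open. For a given loss function and a given price process, how small a difference in predictive ability can be detected from intraday data, by any valid method?

There is more to do with a price path than to compute a proxy. If the price is a martingale, then the gain of a bounded intraday trading strategy has mean zero. Subtracting it from a loss difference preserves the expectation and may remove much of the noise. In short, the loss difference can be \textit{hedged}. This device is old. It is the martingale control variate of simulation \citep{CC94,HG02} and of agent evaluation in games \citep{Zea06}, and it underlies the realized moments of \citet{Neu12}. It is tempting to conclude that the detectable difference is the optimal hedging error divided by $\sqrt n$, as the efficiency theory of sequential moment restrictions suggests \citep{Cha92}. We show that this conclusion can be wrong by a power of $n$, and we determine what replaces it.

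Our first main result, Theorem~\ref{thm:1}, is a formula for the detection boundary. Suppose that intraday strategies with positions of size at most one have daily gains with absolute mean at most $\mu$ and $L^p$-norm at most $B$. Let $R(K)$ be the smallest standard deviation of the loss difference after hedging with positions of size at most $K$. Then the boundary is
\begin{equation}\label{eq:intro}
 \inf_{K\geq0}\Big\{\frac{R(K)}{\sqrt n}+\kappa K\Big\},\qquad \kappa=\mu+Bn^{1/p-1},
\end{equation}
up to constants and a remainder, which is of order $1/n$ for bounded loss differences. Above the boundary, a test tailored to the alternative has high power. Below it, no valid test has appreciable power, whether or not it uses hedging. This is not a worst-case statement. It holds separately for every alternative that satisfies the two bounds with $\mu/2$ and $B/2$. The constants do not depend on the loss, the price process, the sampling frequency or the number of assets. The position limit enters because a drift of order $\kappa$ cannot be ruled out in $n$ days, even if $\mu=0$: it may be offset by a jump that is too rare to appear in the sample.

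In method, the closest earlier work relates the difficulty of estimating a linear functional over a convex model to a modulus of continuity \citep{DL91,PW19}. \citet{LRR25} describe all e-variables of hypotheses defined by constraints, and \citet{Dea23} obtain instance-wise lower bounds for a scalar mean by trimming and by a clipped linear tilt. These results do not say how large the modulus is under the infinitely many restrictions that define a martingale. Our main step is to compute it, by turning the first-order conditions of a constrained hedging problem into a nearby price process that satisfies the null.

Our second main result, Theorem~\ref{thm:2}, evaluates \eqref{eq:intro} for VaR. Let there be $m$ returns per day and let $\mu=0$. Under the alternative, let the price be Brownian within each day, with an unknown predictable variance between known positive bounds. For bounded forecasts, the smallest detectable excess in the violation probability is then of order
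\begin{equation}\label{eq:introVaR}
 n^{-1/2}m^{-1/4}+n^{-(2p-1)/(3p)}.
\end{equation}
An explicit test attains this rate. For large $m$, the number of days needed to detect an excess $\delta$ thus falls from order $\delta^{-2}$ to order $\delta^{-3p/(2p-1)}$, and no further. The lower bound extends to all It\^o martingales whose volatility is bounded above and away from zero and whose daily return has a bounded density that is bounded below near the forecast. The upper bound extends to stochastic volatility with arbitrary leverage. If the spot variance stays in a predictable band of relative width $\eta\leq1/2$, then a term $\eta/\sqrt n$ must be added, and this term cannot be avoided in general. Rates faster than root-$n$ therefore require $\eta$ to be small in this model.

Finally, Theorem~\ref{thm:3} treats Lipschitz criteria, which arise for expected shortfall (ES) and for the continuous ranked probability score (CRPS). In the setting of \eqref{eq:introVaR} with large $m$, they can be tested at rate $n^{-(p-1)/p}$. For $p>2$, an understated ES is then easier to detect than an understated VaR.

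Section~\ref{sec:main} characterizes the detection boundary and constructs the test. Section~\ref{sec:risk} turns to risk forecasts, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app:proofs}, and two estimates of hedging errors are derived in Appendix~\ref{app:tech}.

\section{Main Results}\label{sec:main}

\subsection{Formulating the Testing Problem}

We observe $n$ days. Before trading starts on day $t$, we see a variable $S_t$ with values in a standard Borel space. It contains the forecasts and any other new information. We then see the cumulative returns $X_t=(X_{t,1},\ldots,X_{t,m})\in(\R^k)^m$ of $k$ assets. We put $X_{t,0}=0$ and $\Delta X_{t,j}=X_{t,j}-X_{t,j-1}$. The daily return is $Y_t=X_{t,m}$. Let $\F_{t-1}=\sigma(S_1,X_1,\ldots,X_{t-1},S_t)$, and let $Q_t$ be the conditional law of $X_t$ given $\F_{t-1}$. We write $\E_{t-1}$ and $\Var_{t-1}$ for conditional moments. Relations between random variables are meant almost surely.

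The criterion is $\psi_t=\psi(S_t,X_t)$ for a given Borel function $\psi$, and we put $\delta_t=\E_{t-1}[\psi_t]$. In a comparison of forecasts $x_{1t}$ and $x_{2t}$ under a loss $L$, we take $\psi_t=L(Y_t,x_{1t})-L(Y_t,x_{2t})$. In a backtest, $\psi_t$ is an identification function. A scalar test function in the sense of \citet{GW06} can be absorbed in $\psi_t$.

When a single day is considered, we drop the index $t$. A \textit{hedge} is a sequence $H=(H_1,\ldots,H_m)$, where $H_j$ is a bounded $\R^k$-valued Borel function of $(X_1,\ldots,X_{j-1})$. Its size $\|H\|$ is the supremum of the Euclidean norms $|H_j|$ over all $j$ and all paths. Its gain is
\[
 H\cdot X=\sum_{j=1}^m\langle H_j,\Delta X_j\rangle .
\]
Throughout, we fix $p\in[2,\infty)$, $B>0$ and $\mu\geq0$.

\begin{defn}\label{defn:1}
The class $\M(B,\mu)$ consists of all laws $P$ on $(\R^k)^m$ such that
\[
 |\E_P[H\cdot X]|\leq\mu\quad\text{and}\quad \E_P|H\cdot X|^p\leq B^p\qquad\text{for all hedges with }\|H\|\leq1.
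\]
\end{defn}

The class is convex. For $\mu=0$, the first condition says that $X$ is a martingale, which is the assumption that makes realized variance conditionally unbiased. A positive $\mu$ allows for risk premia and predictable pricing errors. For martingales, the second condition is in effect a moment bound on the daily return, since $\|H\cdot X\|_p\leq(p-1)\|H\|\,\|Y\|_p$ by \citet{Bur88}. Hence, $\M(B,0)$ contains every martingale law with $\|Y\|_p\leq B/(p-1)$. Jumps, leverage and volatility dynamics are otherwise unrestricted.

We maintain that $Q_t\in\M(B,\mu)$ for all $t$, and we test
\[
 H_0\ :\quad \delta_t=0\qquad\text{for all }t=1,\ldots,n.
\]
A test is a possibly randomized decision based on $(S_1,X_1,\ldots,S_n,X_n)$. It has \textit{level} $\tau\in(0,1)$ if it rejects with probability at most $\tau$ under every law of the sample that satisfies $H_0$ and the maintained assumption. We consider alternatives with $\delta_t\geq0$. The other direction follows on changing the sign of $\psi$.

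To cover unbounded losses, we call $b>0$ an \textit{effective range} of a function $\psi$ of the path if
\begin{equation}\label{eq:range}
 \E_P\big[\psi^2\one\{|\psi|>b\}\big]\leq b^2/n\qquad\text{for all }P\in\M(B,\mu).
\end{equation}
This implies $\E_P[|\psi|\one\{|\psi|>b\}]\leq b/n$. Any bound on $|\psi|$ is an effective range. If $k=1$ and $|\psi|\leq1+|Y|^r$ with $0<r\leq p/2$, then $b=2\max(1,Bn^{1/p})^r$ is one, because $\psi^2\one\{|\psi|>b\}\leq b^2|Y|^p/(nB^p)$. We assume that each $\psi(s,\cdot)$ has an effective range $b(s)$ that is measurable in $s$, and we write $b_t=b(S_t)$.

\subsection{Characterizing the Detection Boundary}

\begin{defn}\label{defn:2}
Let $\kappa=\mu+Bn^{1/p-1}$. For a law $Q$ and a function $\psi$ of the path, the \textit{hedging error under position limit $K$} and the \textit{resolution} are
\[
 R(K)=\inf_{\|H\|\leq K}\sd_Q(\psi-H\cdot X),\qquad
 \rho(Q,\psi)=\inf_{K\geq0}\Big\{\frac{R(K)}{\sqrt n}+\kappa K\Big\},
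\]
where $\sd$ denotes the standard deviation. We write $\rho_t=\rho(Q_t,\psi(S_t,\cdot))$.
\end{defn}

The function $R$ is computed under the single law $Q$. The class of laws over which the level must be controlled enters the resolution only through the number $\kappa$.

\begin{thm}\label{thm:1}
Fix a law of the sample with $Q_t\in\M(B,\mu)$ for all $t$.
\begin{enumerate}
\item[(a)] There is a constant $C_\tau$, depending only on $\tau$, with the following property. If
\[
 \delta_t\geq C_\tau(\rho_t+b_t/n)\qquad\text{for all }t,
\]
then some test of level $\tau$ has power at least $1-\tau$ against this law.
\item[(b)] Suppose that $Q_t\in\M(B/2,\mu/2)$ and $b_t/n\leq2^{-14}\rho_t$ for all $t$. If, for some $\varepsilon>0$,
\[
 0\leq\delta_t\leq\varepsilon\rho_t\qquad\text{for all }t,
\]
then every test of level $\tau$ has power at most $\tau+100\sqrt\varepsilon$ against this law.
\end{enumerate}
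\end{thm}

No stationarity or mixing is assumed. The constants are free of $n$, $m$, $k$, $p$, $B$, $\mu$ and $\psi$, and we have not tried to optimize them. The test in (a) uses a hedge that is adapted to the alternative, although its level holds on the entire null. Section~\ref{sec:risk} gives tests that do not need this knowledge. The bound in (b) also covers tests that have it.

The idea behind (b) is as follows. One way to lower the mean of $\psi$ is to tilt $Q$ against the residual of the optimal hedge. If the position limit does not bind, the residual is orthogonal to all trading gains, and the tilt creates no drift. This accounts for the term $R(K)/\sqrt n$. Where the limit binds, the tilt does create a drift, and each unit of drift lowers the mean of $\psi$ by a further $K$. A drift of order $\mu$ is allowed under the null. A drift of order $Bn^{1/p-1}$ can be cancelled by a jump of size $Bn^{1/p}$ that has probability of order $1/n$. This accounts for the term $\kappa K$.

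\begin{cor}\label{cor:1}
For every $Q\in\M(B,\mu)$ and $\psi\in L^2(Q)$,
\[
 \sd_Q(\psi)\min\big\{n^{-1/2},\ \kappa/B\big\}\leq\rho(Q,\psi)\leq\sd_Q(\psi)\,n^{-1/2}.
\]
In particular, the condition $b_t/n\leq2^{-14}\rho_t$ of Theorem~\ref{thm:1} holds if $n^{1/p}\sd_{Q_t}(\psi_t)\geq2^{14}b_t$.
\end{cor}

So the remainder $b_t/n$ is negligible in large samples for bounded criteria whose variance stays away from zero. If $p=2$ or $\mu\geq B/\sqrt n$, the two bounds coincide. Under the conditions of Theorem~\ref{thm:1}(b), hedging then improves the boundary by at most a constant factor, and so does any other use of the path. This is true even if the loss difference can be replicated perfectly.

\begin{rem}\label{rem:eff}
Let $\mu=0$ and $p>2$, and keep $Q$, $\psi$ and $m$ fixed. Then $\sqrt n\,\rho(Q,\psi)$ converges to $R(\infty)=\inf_KR(K)$, the unconstrained hedging error of \citet{FS86}. The convergence is not uniform in $m$. For a VaR violation under Brownian prices, $R(\infty)$ is of order $m^{-1/4}$ \citep{GT01}. This would suggest that frequent sampling reveals arbitrarily small errors. By \eqref{eq:introVaR}, the gain stops at $m\asymp n^{2(p-2)/(3p)}$.
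\end{rem}

\subsection{Constructing the Test}

For each $t$, choose on the basis of $\F_{t-1}$ a limit $K_t\geq0$, a hedge $H_t$ with $\|H_t\|\leq K_t$, and a weight $\theta_t$ with
\begin{equation}\label{eq:theta}
 0<\theta_t\leq\frac1{8T_t},\qquad T_t=b_t+n\kappa K_t.
\end{equation}
Let $D_t=\psi_t-H_t\cdot X_t$ be the hedged criterion. We reject if
\begin{equation}\label{eq:test}
 \mathcal E_n=\prod_{t=1}^n\max\{1+\theta_tD_t,\ 1/2\}\geq2/\tau.
\end{equation}
Products of this kind are standard in testing by betting \citep{WR24}. For related sequential methods in forecast evaluation, see \citet{WWZ22} and \citet{CR24}.

\begin{prop}\label{prop:test}
Let $Q_t\in\M(B,\mu)$ for all $t$, and let \eqref{eq:theta} hold.
\begin{enumerate}
\item[(a)] If $\delta_t\leq0$ for all $t$, then \eqref{eq:test} has probability at most $\tau$.
\item[(b)] Let $V>0$ and $\Lambda(\tau,V)=1+2\log(2/\tau)+2(V+2V^2)/\tau$. If $n\theta_t^2\Var_{t-1}(D_t)\leq V^2$ and $n\theta_t\delta_t\geq\Lambda(\tau,V)$ for all $t$, then \eqref{eq:test} has probability at least $1-\tau$.
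\end{enumerate}
\end{prop}

A misspecified hedge can therefore cost power, but it cannot invalidate the test.

\begin{rem}\label{rem:HD}
For $\mu=0$ we have $\E_{t-1}[D_t]=\delta_t$, which is the property that \citet{HD21} require of a proxy. For $k=1$,
\[
 \sum_{j=1}^m(\Delta X_j)^2=Y^2-\sum_{j=1}^m2X_{j-1}\Delta X_j.
\]
Bregman loss differences for variance forecasts are affine in $Y^2$, so inserting realized variance amounts to subtracting a trading gain. For other losses, $D_t$ need not be the loss difference at any proxy value. This is why their impossibility result for quantiles does not restrict us.
\end{rem}

\section{Evaluating Risk Forecasts}\label{sec:risk}

Let $k=1$ and $\psi_t=g_t(Y_t)$, where the function $g_t$ is determined by $S_t$. We fix $0<v_0\leq v_1$ with $B\geq2\sqrt{pv_1}$. The following assumptions describe alternatives. They are not imposed under the null.

\begin{enumerate}
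\item[D1:] Given $\F_{t-1}$, the path $X_t$ is distributed as $(Z_{j/m})_{j=1}^m$, where $Z_s=\int_0^s\sigma_r\D W_r$. Here, $W$ is a Brownian motion on some filtered probability space, and $\sigma$ is progressively measurable with $v_0/2\leq\sigma_s^2\leq v_1$.
\item[D2:] In D1, $(1-\eta)v_t\leq\sigma_s^2\leq v_t$ for all $s\in[0,1]$, where $\eta\in[0,1/2]$ and $v_t\in[v_0,v_1]$ is $\F_{t-1}$-measurable.
\end{enumerate}

The level $v_t$ is unknown and may depend on the past in any way. For $\eta=0$, we obtain conditionally Gaussian models of GARCH type with Brownian intraday paths. For $\eta>0$, the volatility may move within its band and may depend on the price. In this section, $c$, $C$ and $n_0$ are positive constants that depend only on $p$, $B$, $v_0$, $v_1$ and the constants $\alpha$ and $f_0$ below, and $C_\tau$ may depend on $\tau$ as well. None of them depends on $n$, $m$, $\mu$ or $\eta$.

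We use a smoothed delta hedge that estimates the variance as the day unfolds. Let $u_t(x,w)=\E[g_t(x+\sqrt w\,\mathcal N)]$, where the expectation is over a standard normal $\mathcal N$. Put $\widehat v_{t,1}=v_1$. For $j\geq2$, let $\widehat v_{t,j}$ be the point of $[v_0,v_1]$ closest to $\frac m{j-1}\sum_{i<j}(\Delta X_{t,i})^2$. For a bandwidth $\omega\in[m^{-1/2},1]$, define
\begin{equation}\label{eq:hedge}
 H_{t,j}=\partial_xu_t\Big(X_{t,j-1},\ \widehat v_{t,j}\Big[1-\frac{j-1}m+\omega^2\Big]\Big).
\end{equation}

\subsection{Testing Value-at-Risk Forecasts}

Let $L(y,x)=(\one\{y\leq x\}-\alpha)(x-y)$ be the quantile loss at level $\alpha\in(0,1)$, and put
\begin{equation}\label{eq:quant}
 g_t(y)=\frac{L(y,x_{1t})-L(y,x_{2t})}{|x_{1t}-x_{2t}|}.
\end{equation}
For $x_{1t}=x_{2t}$, we read \eqref{eq:quant} as $\one\{y\leq x_{1t}\}-\alpha$. Then $H_0$ is the hypothesis of a VaR backtest, and $\delta_t$ is the excess violation probability. In both cases,
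\begin{equation}\label{eq:mix}
 g_t(y)=\pm\int\big(\one\{y\leq q\}-\alpha\big)\,\nu_t(\mathrm dq),
\end{equation}
where $\nu_t$ is the uniform distribution between the two forecasts. We may thus take $b_t=1$. Define
\begin{equation}\label{eq:omega}
 \omega=\min\Big\{1,\ \max\big\{m^{-1/2},(\kappa\sqrt n)^{2/3}\big\}\Big\},\qquad r_n=\frac{\eta+\sqrt\omega}{\sqrt n}.
\end{equation}
If $\kappa\sqrt n<1$, we use the hedge \eqref{eq:hedge}, which obeys the limit $K_t=1/(\omega\sqrt{2\pi v_0})$. Otherwise, we set $H_t=0$ and $K_t=0$. In both cases we take $\theta_t=1/\{8(T_t+nr_n)\}$. The lower bound needs one more assumption.

\begin{enumerate}
\item[D3:] For some $f_0\in(0,1]$, the conditional density of $Y_t$ given $\F_{t-1}$ is at most $1/f_0$ everywhere and at least $f_0$ on $[x_{1t}-f_0,x_{1t}+f_0]$. Moreover, $|x_{1t}-x_{2t}|\leq\omega$.
\end{enumerate}

\begin{thm}\label{thm:2}
Let $g_t$ be given by \eqref{eq:quant}.
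\begin{enumerate}
\item[(a)] The test \eqref{eq:test} with the above choices has level $\tau$. Under \textup{D1} and \textup{D2}, it has power at least $1-\tau$ if $\delta_t\geq C_\tau r_n$ for all $t$.
\item[(b)] Let $n\geq n_0$ and $\varepsilon>0$. Under \textup{D1} and \textup{D3}, every test of level $\tau$ has power at most $\tau+C\sqrt\varepsilon$ if $0\leq\delta_t\leq\varepsilon\sqrt{\omega/n}$ for all $t$.
\item[(c)] Let $\alpha<1/2$, $n\geq n_0$, $\eta\in[0,1/2]$ and $\varepsilon\in(0,1]$. Both for the backtest and for the comparison, there are constant forecasts and i.i.d.\ paths satisfying \textup{D1} and \textup{D2} with $\delta_t=\varepsilon r_n$, against which every test of level $\tau$ has power at most $\tau+C\sqrt\varepsilon$.
\end{enumerate}
\end{thm}

By (a) and (c), the minimax boundary over D1 and D2 for $\alpha<1/2$ is
\[
 r_n\asymp\frac\eta{\sqrt n}+\frac1{\sqrt n\,m^{1/4}}+\min\Big\{\Big(\frac\kappa n\Big)^{1/3},\frac1{\sqrt n}\Big\}.
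\]
The three terms stem from unpredictable volatility, from discrete sampling, and from drift that cannot be ruled out. For $\mu=\eta=0$ we obtain \eqref{eq:introVaR}. If $\eta=0$ and the forecasts are bounded, the density condition in D3 holds, so that (a) and (b) match for each individual backtesting problem. The same is true for comparisons in which $x_{2t}$ is the correct quantile. There, $\delta_t\asymp|x_{1t}-x_{2t}|$, and the last condition in D3 holds below the boundary once $n$ is large.

The cube root has a simple source. When a fraction $w^2$ of the day remains, the price is within distance $w$ of the VaR with probability of order $w$. Hedging the violation on this event takes a position of order $1/w$. A limit $K$ therefore leaves a variance of order $1/K$. Minimizing $(nK)^{-1/2}+\kappa K$ gives $(\kappa/n)^{1/3}$.

\subsection{Testing Expected Shortfall and Distribution Forecasts}

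A Lipschitz criterion can be hedged with bounded positions. Suppose that $g_t$ has Lipschitz constant at most one and that $|g_t(0)|\leq1$. We use \eqref{eq:hedge} with $\omega=m^{-1/2}$, and we take $K_t=1$, $b_t=2\max(1,Bn^{1/p})$ and $\theta_t=1/\{8(T_t+n\widetilde r_n)\}$, where
\[
 \widetilde r_n=\frac\eta{\sqrt n}+\sqrt{\frac{\log(2m)}{nm}}+\kappa.
\]

\begin{thm}\label{thm:3}
Let $g_t$ be as just described.
\begin{enumerate}
\item[(a)] The test \eqref{eq:test} with these choices has level $\tau$. Under \textup{D1} and \textup{D2}, it has power at least $1-\tau$ if $\delta_t\geq C_\tau\widetilde r_n$ for all $t$.
\item[(b)] Suppose also that $|g_t|\leq1$. Let $n\geq n_0$ and $\varepsilon>0$. Under \textup{D1}, every test of level $\tau$ has power at most $\tau+C\sqrt\varepsilon$ if $\Var_{t-1}(\psi_t)\geq f_0$ and $0\leq\delta_t\leq\varepsilon\min\{\kappa,n^{-1/2}\}$ for all $t$.
\end{enumerate}
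\end{thm}

Let $\mu=\eta=0$ and $m/\log(2m)\geq n^{1-2/p}$. Then both bounds are of order $n^{-(p-1)/p}$. After rescaling, this covers CRPS differences. For predictive distribution functions $F_1$ and $F_2$, such a difference has derivative $2(F_1-F_2)$ almost everywhere and is bounded by $2\int|F_1-F_2|$.

Part (a) also covers bounded forecasts $(x_t,e_t)$ of VaR and ES. Let $\mathrm{ES}_t$ be the conditional mean of the lower $\alpha$-tail of $Y_t$, and take a fixed positive multiple of
\[
 g_t(y)=(x_t-y)_+-\alpha(x_t-e_t).
\]
By \citet{RU02}, $\E_{t-1}(x-Y_t)_+-\alpha x\geq-\alpha\,\mathrm{ES}_t$ for all $x$, with equality at the $\alpha$-quantile. So a correct pair of forecasts satisfies $H_0$, and in general $\E_{t-1}[g_t(Y_t)]\geq\alpha(e_t-\mathrm{ES}_t)$. For example, let $p=4$ in the setting of the previous paragraph. Then an ES forecast that understates the risk by a large multiple of $n^{-3/4}$ is detected. The backtest of a VaR forecast requires an error of order at least $n^{-7/12}$, and of order $n^{-1/2}$ if $m=1$.

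\section{Conclusion}\label{sec:concl}

Given bounds on the mean and on a higher moment of trading gains, testing a bounded loss difference is as hard as hedging it under a position limit. The correspondence holds in finite samples, up to constants and a remainder of order $1/n$, for each alternative that meets the bounds with some slack. It shows that the lack of a robust proxy for quantiles does not make intraday data useless for evaluating them. When volatility is predictable and more than two moments are bounded, such data even improve the rate. It also shows that the improvement ends at a cube-root boundary, which a variance calculation alone does not reveal.

Our bounds identify orders of magnitude, and the tests take $p$, $B$ and $\mu$ as given. Sharp constants and the numerical performance of the tests remain to be studied. It is also open over which classes of alternatives, beyond those of Section~\ref{sec:risk}, a single test can attain the boundary of every member.

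\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:test}}]
We first show (a). Put $G_t=H_t\cdot X_t$ and $z_t=K_tBn^{1/p}$. Since $T_t\geq b_t+z_t$,
\[
 \max\{D_t,-T_t\}=D_t+(G_t-\psi_t-T_t)_+\leq D_t+(|\psi_t|-b_t)_++(G_t-z_t)_+.
\]
The conditional means of the first two terms on the right are at most $K_t\mu$ and $b_t/n$. The third term vanishes if $K_t=0$. Otherwise, its conditional mean is at most $z_t^{1-p}\E_{t-1}|G_t|^p\leq z_t/n$. The three bounds add up to $T_t/n$. By \eqref{eq:theta}, the $t$-th factor of $\mathcal E_n$ is at most $1+\theta_t\max\{D_t,-T_t\}$, so its conditional mean is at most $1+1/(8n)$. Hence $\E[\mathcal E_n]\leq\exp(1/8)<2$, and Markov's inequality gives (a).

For (b), put $\beta_t=\theta_t\E_{t-1}[D_t]$ and $\xi_t=\theta_tD_t-\beta_t$, and write $\Lambda=\Lambda(\tau,V)$. We have $\theta_tK_t\mu\leq1/(8n)$ and $\delta_t\leq2b_t$. Therefore
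\[
 (\Lambda-1/8)/n\leq\beta_t\leq2\theta_tT_t\leq1/4.
\]
As $\log\max\{1+x,1/2\}\geq x-x^2$ for all real $x$,
\[
 \log\mathcal E_n\geq\sum_{t=1}^n(\beta_t-2\beta_t^2)+\sum_{t=1}^n(\xi_t-2\xi_t^2)\geq\frac{\Lambda-1}2+\sum_{t=1}^n(\xi_t-2\xi_t^2).
\]
The $\xi_t$ are martingale differences with $\sum_t\E[\xi_t^2]\leq V^2$. So the last sum has mean absolute value at most $V+2V^2$. If the test does not reject, this sum is below $-(V+2V^2)/\tau$, which has probability at most $\tau$.
\end{proof}

The next lemma is the core of the lower bound. We write $\Aff(P,Q)=\int\sqrt{\mathrm dP\,\mathrm dQ}$ for the Hellinger affinity.

\begin{lem}\label{lem:1}
Let $Q\in\M(B/2,\mu/2)$. Let $\psi$ have an effective range $b$ with $b/n\leq2^{-14}\rho$, where $\rho=\rho(Q,\psi)$. Then there is $P\in\M(B,\mu)$ with
\[
 \E_Q[\psi]-\E_P[\psi]\geq2^{-13}\rho\qquad\text{and}\qquad\Aff(P,Q)\geq1-\frac1{64n}.
\]
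\end{lem}

\begin{proof}
Expectations without a subscript refer to $Q$, and $\G_j=\sigma(X_1,\ldots,X_j)$. Put
\[
 M=n\rho,\qquad K=\frac\rho{4\kappa},\qquad J=\frac{n\kappa}8.
\]
Then $b\leq2^{-14}M$ and $KJ=M/32$. The definitions of $\kappa$ and $\rho$ give
\begin{equation}\label{eq:A0}
 K\mu\leq\frac M4,\qquad KB\leq\frac M{4n^{1/p}},\qquad R(K)\geq\frac{3M}{4\sqrt n}.
\end{equation}
Let $\bar\psi$ be $\psi$ clipped to $[-b,b]$. By \eqref{eq:range}, $\|\psi-\bar\psi\|_2\leq b/\sqrt n$ and $\|\psi-\bar\psi\|_1\leq b/n$ under every law in $\M(B,\mu)$. Since $2b/n\leq2^{-13}\rho$, it suffices to lower the mean of $\bar\psi$ by $2^{-12}\rho$.

\medskip\noindent\textit{Step 1: A constrained hedging problem.}
Let $\chi$ be Huber's function, equal to $x^2/2$ for $|x|\leq M$ and to $M|x|-M^2/2$ otherwise. We minimize $\E[\chi(\bar\psi-c-H\cdot X)]$ over $c\in\R$ and $\|H\|\leq K$. The set of gains is convex and weakly compact in $L^2(Q)$, being the image of a product of balls in $L^\infty$ under a weak$^*$-to-weak continuous linear map. The objective is convex and continuous on $L^2(Q)$, and coercive in $c$. Hence, a minimizer $(c,H)$ exists.

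Write $G=H\cdot X$ and $N=\bar\psi-c-G$. Let $U=\chi'(N)$, which is $N$ clipped to $[-M,M]$. Define
\[
 w^2=\E[U^2],\qquad\gamma_j=\E[U\Delta X_j\mid\G_{j-1}],\qquad A_j=\sum_{i\leq j}|\gamma_i|,\qquad a=\E[A_m].
\]
The first-order conditions are $\E[U]=0$ and
\[
 \E[UG]=\max_{\|H'\|\leq K}\E[U\,(H'\cdot X)]=\max_{\|H'\|\leq K}\sum_{j=1}^m\E\langle H'_j,\gamma_j\rangle=Ka.
\]
Since $UN\geq U^2$, it follows that
\begin{equation}\label{eq:A1}
 \E[U\bar\psi]=\E[UN]+\E[UG]\geq w^2+Ka.
\end{equation}

\medskip\noindent\textit{Step 2: The size of the residual.}
Jensen's inequality and a comparison with $(c,H)=(0,0)$ give $\chi(\E N)\leq b^2/2$. Thus $|\E N|\leq b$ and $|c|\leq2b+K\mu$. By \eqref{eq:A0}, $|N|\leq M/2+|G|$. So $|N|>M$ implies $|N|\leq2|G|$, and
\[
 \E\big[N^2\one\{|N|>M\}\big]\leq M^{2-p}\E|2G|^p\leq M^{2-p}(KB)^p\leq\frac{M^2}{16n}.
\]
On the other hand, $\|N\|_2\geq R(K)-b/\sqrt n\geq(3/4-2^{-14})M/\sqrt n$. Subtracting, we get $w^2\geq M^2/(4n)$. Let $\theta>0$ solve
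\begin{equation}\label{eq:A2}
 \theta^2w^2+\frac{\theta a}J=\frac1{64n}.
\end{equation}
Then $\theta\leq1/(8w\sqrt n)\leq1/(4M)$. As $KJ-4b\geq M/64$ and $1/\theta\geq M/64$,
\begin{equation}\label{eq:A3}
 \theta w^2+(KJ-4b)\frac{\theta a}J\geq\frac M{64}\cdot\frac1{64n}=2^{-12}\rho.
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{eq:sqrt}
 \sqrt{1-x}\geq1-x/2-x^2/2,\qquad|x|\leq1.
\end{equation}

\medskip\noindent\textit{Step 3: The case $\mu>Bn^{1/p-1}$.}
Let $P$ have density $1-\theta U\in[3/4,5/4]$ with respect to $Q$. For $\|H'\|\leq1$, we have $\E_P|H'\cdot X|^p\leq\frac54(B/2)^p\leq B^p$. Since $\kappa\leq2\mu$, we also have
\[
 |\E_P[H'\cdot X]|\leq\frac\mu2+\theta a\leq\frac\mu2+\frac\kappa{512}\leq\mu.
\]
So $P\in\M(B,\mu)$. By \eqref{eq:A1} and \eqref{eq:A3}, the mean of $\bar\psi$ drops by $\theta\E[U\bar\psi]\geq2^{-12}\rho$. By \eqref{eq:sqrt}, $\Aff(P,Q)\geq1-\theta^2w^2/2$. This settles the first case.

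\medskip\noindent\textit{Step 4: Construction for $\mu\leq Bn^{1/p-1}$.}
Now $J\leq Bn^{1/p}/4$, and we cancel the drift by jumps of size $J$. Let
\[
 \zeta=\max\{j\in\{0,\ldots,m\}:A_j\leq MJ\}.
\]
We have $\{\zeta\geq j\}=\{A_j\leq MJ\}\in\G_{j-1}$, so $\zeta$ is a stopping time. Put
\[
 U'=\E[U\mid\G_\zeta],\qquad\pi_j=\frac\theta J|\gamma_j|\one\{\zeta\geq j\},\qquad\Pi_j=\sum_{i\leq j}\pi_i.
\]
Then $|\theta U'|\leq1/4$, $\E[U']=0$ and $\E[U'^2]\leq w^2$. Moreover, $\Pi_j$ is $\G_{j-1}$-measurable, $\Pi_m\leq\theta M\leq1/4$, and $\E[\Pi_m]\leq\theta a/J\leq1/n$.

Let $X^{(j)}$ be the path that follows $X$ up to time $j-1$, moves by $J\gamma_j/|\gamma_j|$ at time $j$, and then stays constant (with $0/0=0$). Define $P$ by
\begin{equation}\label{eq:P}
 \E_P[f]=\E\big[(1-\theta U'-\Pi_m)f(X)\big]+\sum_{j=1}^m\E\big[\pi_jf(X^{(j)})\big].
\end{equation}
The first weight lies in $[1/2,5/4]$, and the total mass is one. So $P$ is a probability measure.

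\medskip\noindent\textit{Step 5: The law $P$ belongs to $\M(B,\mu)$.}
Fix $H'$ with $\|H'\|\leq1$, and let $\Gamma_j=\sum_{i\leq j}\langle H'_i,\Delta X_i\rangle$. The gain of $H'$ along $X^{(j)}$ is $\Gamma_{j-1}+J\langle H'_j,\gamma_j\rangle/|\gamma_j|$. In \eqref{eq:P}, the second summands contribute
\[
 \theta\sum_{j=1}^m\E\big[\one\{\zeta\geq j\}\langle H'_j,\gamma_j\rangle\big]=\theta\E[U\Gamma_\zeta]=\theta\E[U'\Gamma_\zeta].
\]
Consequently,
\begin{align*}
 \E_P[H'\cdot X]&=\E\Big[\Gamma_m-\theta U'(\Gamma_m-\Gamma_\zeta)-\sum_{j=1}^m\pi_j(\Gamma_m-\Gamma_{j-1})\Big]\\
 &=\E\Big[\sum_{i=1}^m\big(1-\theta U'\one\{\zeta<i\}-\Pi_i\big)\langle H'_i,\Delta X_i\rangle\Big].
\end{align*}
The weight in the $i$-th term is $\G_{i-1}$-measurable. So this is the mean gain under $Q$ of a hedge of size at most $5/4$. Its absolute value is at most $5\mu/8$. In particular, $X$ is a $P$-martingale if $\mu=0$.

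For the $p$-th moment, note that $\Gamma_{j-1}=\sum_i\one\{\Pi_i\leq z\}\langle H'_i,\Delta X_i\rangle$ whenever $\Pi_{j-1}\leq z<\Pi_j$. For fixed $z$, the right-hand side is the gain of a hedge of size at most one. Hence,
\[
 \sum_{j=1}^m\E\big[\pi_j|\Gamma_{j-1}|^p\big]\leq\int_0^{1/4}\E\Big|\sum_{i=1}^m\one\{\Pi_i\leq z\}\langle H'_i,\Delta X_i\rangle\Big|^p\D z\leq(B/2)^p.
\]
By Minkowski's inequality,
\[
 \Big(\sum_{j=1}^m\E\big[\pi_j(|\Gamma_{j-1}|+J)^p\big]\Big)^{1/p}\leq\frac B2+Jn^{-1/p}\leq\frac{3B}4.
\]
Thus $\E_P|H'\cdot X|^p\leq\{\frac54\,2^{-p}+(3/4)^p\}B^p\leq B^p$, because $p\geq2$.

\medskip\noindent\textit{Step 6: Mean and affinity.}
We have $U'=U$ on $\{\zeta=m\}$, and $Q(\zeta<m)\leq a/(MJ)$ by Markov's inequality. Therefore $|\E[(U-U')\bar\psi]|\leq2ba/J$. By \eqref{eq:P}, \eqref{eq:A1} and \eqref{eq:A3},
\[
 \E[\bar\psi]-\E_P[\bar\psi]\geq\theta\E[U'\bar\psi]-2b\E[\Pi_m]\geq\theta w^2+(KJ-4b)\frac{\theta a}J\geq2^{-12}\rho.
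\]
Finally, $P\geq(1-\theta U'-\Pi_m)Q$ as measures. Using \eqref{eq:sqrt}, $\Pi_m\leq1/4$ and \eqref{eq:A2}, we obtain
\[
 \Aff(P,Q)\geq1-\tfrac12\E[\Pi_m]-\theta^2w^2-\E[\Pi_m^2]\geq1-\theta^2w^2-\frac{\theta a}J=1-\frac1{64n}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:1}}]
We begin with measurability. Let $\mathcal H$ be the countable family of hedges whose components have rational values, are constant on each of finitely many dyadic cubes, and are constant outside their union. Under any finite Borel measure, a Borel function bounded by $K$ is an $L^p$-limit of such step functions bounded by $K$. Hence, Definition~\ref{defn:1} need only be checked on $\mathcal H$, and
\[
 \rho(Q,\psi)=\inf_{H\in\mathcal H}\big\{\sd_Q(\psi-H\cdot X)/\sqrt n+\kappa\|H\|\big\}.
\]
So $\M(B,\mu)$ is a Borel set of laws, and $\rho_t$ is a Borel function of the history.

For (a), put $\bar\rho_t=\rho_t+b_t/n$. Let $H_t$ be the first element of $\mathcal H$ for which the expression in braces, evaluated at $Q_t$, is at most $\bar\rho_t$. Let $K_t=\|H_t\|$. Then $T_t\leq2n\bar\rho_t$, so that $\theta_t=1/(16n\bar\rho_t)$ satisfies \eqref{eq:theta}. On the null set of histories where this is undefined, take $H_t=0$, $K_t=0$ and $\theta_t=1/(8b_t)$. These choices are fixed functions of the history, so the test has level $\tau$ by Proposition~\ref{prop:test}(a). Under the given law, $n\theta_t^2\Var_{t-1}(D_t)\leq1$. Proposition~\ref{prop:test}(b) yields the claim with $C_\tau=16\Lambda(\tau,1)$.

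For (b), we may assume $\varepsilon\leq2^{-13}$, since otherwise $100\sqrt\varepsilon>1$. Call a history $(s_1,x_1,\ldots,s_t)$ \textit{good} if the hypotheses of (b) hold there for day $t$. At a good history, take $P$ from Lemma~\ref{lem:1}. For some $\lambda\in[0,2^{13}\varepsilon]$, the mixture $P_t=(1-\lambda)Q_t+\lambda P$ gives $\psi(s_t,\cdot)$ mean zero. The class $\M(B,\mu)$ is convex and the affinity is concave. Therefore,
\begin{equation}\label{eq:Pt}
 P_t\in\M(B,\mu),\qquad\E_{P_t}[\psi(s_t,\cdot)]=0,\qquad\Aff(P_t,Q_t)\geq1-128\varepsilon/n.
\end{equation}
These conditions define a Borel set of pairs of a history and a law. By the Jankov--von Neumann theorem, a Borel subset of a product of standard Borel spaces has a universally measurable selector on its projection \citep[Proposition~7.49]{BS78}. So $P_t$ can be chosen as a universally measurable kernel.

Let $\mathbf Q$ be the given law of the sample. We build a law $\mathbf P$ day by day. Fix one pair $(s^\ast,P^\ast)$ that satisfies the first two conditions in \eqref{eq:Pt}. If the past is such that the kernel of $S_t$ under $\mathbf Q$ leads to a good history with probability one, we draw $S_t$ from this kernel and $X_t$ from $P_t$. For all other pasts, which form a $\mathbf Q$-null set, we put $S_t=s^\ast$ and draw $X_t$ from $P^\ast$. Then $\mathbf P$ satisfies $H_0$ and the maintained assumption.

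Let $l_t$ be the density of the absolutely continuous part of $P_t$ with respect to $Q_t$. Then $\mathbf P\geq(\prod_tl_t)\mathbf Q$. Conditioning successively on $\F_{n-1},\ldots,\F_0$ gives
\[
 \Aff(\mathbf P,\mathbf Q)\geq\E_{\mathbf Q}\prod_{t=1}^n\sqrt{l_t}\geq(1-128\varepsilon/n)^n\geq1-128\varepsilon.
\]
The total variation distance is at most $\sqrt{2\{1-\Aff(\mathbf P,\mathbf Q)\}}\leq16\sqrt\varepsilon$. A test of level $\tau$ rejects with probability at most $\tau$ under $\mathbf P$, and hence with probability at most $\tau+16\sqrt\varepsilon$ under $\mathbf Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:1}}]
The choice $K=0$ gives the upper bound. Since $\sd_Q(H\cdot X)\leq B\|H\|$, we have $R(K)+BK\geq\sd_Q(\psi)$ for all $K$. This gives the lower bound. The last statement follows from $\min\{n^{-1/2},\kappa/B\}\geq n^{1/p-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:2}}]
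Under D1, the gain of a hedge of size at most one is the terminal value of a continuous martingale with quadratic variation at most $v_1$. By time change and optional stopping, its $L^p$-norm is at most $\sqrt{v_1}\|\mathcal N\|_p\leq\sqrt{pv_1}$. So $Q_t\in\M(B/2,0)$. Also, $\kappa\geq B/n$ implies
\begin{equation}\label{eq:nomega}
 n\omega\geq cn^{2/3}.
\end{equation}

In (a), the level follows from Proposition~\ref{prop:test}(a). If $\kappa\sqrt n<1$, then $\omega^{3/2}\geq\kappa\sqrt n$, and so $n\kappa K_t\leq C\sqrt{n\omega}$. Moreover, $\Var_{t-1}(D_t)\leq C(\eta^2+\omega)$ by Lemma~\ref{lem:2} below. If $\kappa\sqrt n\geq1$, both bounds are trivial, as $\omega=1$ and $H_t=0$. By \eqref{eq:nomega}, $T_t\leq Cnr_n$, so that $c\leq nr_n\theta_t\leq1$. Proposition~\ref{prop:test}(b) now applies with a constant $V$.

In (b), Lemma~\ref{lem:3} below gives $\rho_t\geq c\sqrt{\omega/n}$. By \eqref{eq:nomega}, $n\rho_t\geq2^{14}$ for $n\geq n_0$. The claim follows from Theorem~\ref{thm:1}(b).

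For (c), let $\sigma^2$ be constant during the day and independent of $W$, taking the values $v_1$ and $(1-\eta)v_1$ with equal probability. Let $q$ be the $\alpha$-quantile of $Y$, so that $-C\leq q\leq-c$. Put $x_{1t}=q+h$. Take $x_{2t}=q$ in the comparison and $x_{2t}=x_{1t}$ in the backtest. By \eqref{eq:mix}, $\delta_t$ is continuous in $h$, and $ch\leq\delta_t\leq Ch$ for $0<h\leq|q|/2$. Since $r_n\leq2/\sqrt n$, for $n\geq n_0$ there is such an $h\leq Cr_n$ with $\delta_t=\varepsilon r_n$.

Every gain has mean zero given $\sigma$. Hence, with $\Phi$ the standard normal distribution function, we have for all $K$ that
\[
 R(K)\geq\sd\big(\E[\psi_t\mid\sigma]\big)=\frac12\int\Big\{\Phi\Big(\frac z{\sqrt{v_1}}\Big)-\Phi\Big(\frac z{\sqrt{(1-\eta)v_1}}\Big)\Big\}\nu_t(\mathrm dz)\geq c\eta.
\]
If $\eta\geq\sqrt\omega$, this gives $\rho_t\geq cr_n$. If $\eta<\sqrt\omega$, then $h\leq C\sqrt{\omega/n}\leq\omega$ for $n\geq n_0$ by \eqref{eq:nomega}. So D3 holds with an $f_0$ that depends only on $\alpha$ and $v_1$, and Lemma~\ref{lem:3} again gives $\rho_t\geq cr_n$. We conclude as in (b).
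\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:3}}]
We have $T_t\leq Cn\kappa$, so that $c\leq n\widetilde r_n\theta_t\leq1$. Lemma~\ref{lem:2} gives $\Var_{t-1}(D_t)\leq Cn\widetilde r_n^{\,2}$. Hence, (a) follows from Proposition~\ref{prop:test}. In (b), we may use the effective range one, and $Q_t\in\M(B/2,0)$ as before. Corollary~\ref{cor:1} shows that $\rho_t\geq c\min\{\kappa,n^{-1/2}\}$ and that Theorem~\ref{thm:1}(b) applies for $n\geq n_0$.
\end{proof}

\section{Technical Derivations for Section~\ref{sec:risk}}\label{app:tech}

In both proofs, we condition on $\F_{t-1}$ and drop the index $t$. The first proof combines the error identity for a misspecified delta hedge \citep{EJS98} with a discretization estimate in the manner of \citet{GT01}. The supersolution that it uses is familiar from the $G$-heat equation; see, e.g., \citet{HWZ16}.

\begin{lem}\label{lem:2}
Assume \textup{D1} and \textup{D2}, and let $H_t$ be given by \eqref{eq:hedge}. If $g_t$ has the form \eqref{eq:mix} and $\omega\in[m^{-1/2},1]$, then $\Var_{t-1}(D_t)\leq C(\eta^2+\omega)$. If $g_t$ has Lipschitz constant at most one and $\omega=m^{-1/2}$, then $\Var_{t-1}(D_t)\leq C\{\eta^2+\log(2m)/m\}$.
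\end{lem}

\begin{proof}
The hedged criterion is linear in $g$. By Minkowski's inequality, it suffices in the first case to treat $g(y)=\one\{y\leq q\}$, with constants that do not depend on $q$. For $\lambda\in(0,2]$, put
\[
 \varphi_\lambda(x)=\exp\Big\{-\frac{(x-q)^2}{4v_1\lambda}\Big\},\qquad\beta=\frac{1-\eta}2
\]
in the first case, and $\varphi_\lambda(x)=\sqrt\lambda$, $\beta=1$ in the second. Differentiating the Gaussian kernel shows that in both cases, for all $v'\in[v_0,v_1]$ and $i=1,2,3$,
\begin{equation}\label{eq:B1}
 |g(x)-u(x,v'\lambda)|\leq C\varphi_\lambda(x),\qquad|\partial_x^iu(x,v'\lambda)|\leq C\lambda^{-i/2}\varphi_\lambda(x).
\end{equation}

Let $\lambda_s=1-s+\omega^2$. We claim that
\begin{equation}\label{eq:B2}
 \E\big[\varphi_{\lambda_s}(Z_s)^2\big]+\E\big[\varphi_{\lambda_s}(Z_s)^4\big]\leq C\lambda_s^\beta,\qquad s\in[0,1].
\end{equation}
Only the first case needs proof. Fix $s$. For $r\leq s$, let $w_r=v_1\lambda_s+v(s-r)$ and $f(r,x)=w_r^{-\beta}\exp\{-(x-q)^2/(2w_r)\}$. By D2,
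\[
 \partial_rf+\tfrac12\sigma_r^2\partial_x^2f=f\,\Big\{\frac{(1-\eta)v-\sigma_r^2}{2w_r}+\frac{(\sigma_r^2-v)(x-q)^2}{2w_r^2}\Big\}\leq0.
\]
So $f(r,Z_r)$ is a bounded supermartingale, and $\E[\varphi_{\lambda_s}(Z_s)^2]\leq(w_s/w_0)^\beta$. Since $w_0\geq v_0$ and $\varphi_\lambda\leq1$, this proves \eqref{eq:B2}.

Let $\Theta_s=\partial_xu(Z_s,v\lambda_s)$. As $\partial_wu=\partial_x^2u/2$, It\^o's formula gives $D-u(0,v\lambda_0)=I_1+I_2+I_3+I_4$, where
\begin{align*}
 I_1&=g(Y)-u(Y,v\omega^2),&I_2&=\frac12\int_0^1(\sigma_s^2-v)\,\partial_x^2u(Z_s,v\lambda_s)\D s,\\
 I_3&=\int_0^1(\Theta_s-\Theta_{\lfloor ms\rfloor/m})\D Z_s,&I_4&=\sum_{j=1}^m(\Theta_{(j-1)/m}-H_j)\Delta X_j.
\end{align*}
By \eqref{eq:B1}, \eqref{eq:B2} and $\beta\geq1/4$,
\[
 \E[I_1^2]\leq C\omega^{2\beta},\qquad\|I_2\|_2\leq C\eta\int_0^1\lambda_s^{\beta/2-1}\D s\leq C\eta.
\]

For $I_3$, we use $\mathrm d\Theta_s=\partial_x^2u\D Z_s+\frac12(\sigma_s^2-v)\partial_x^3u\D s$. Because $\lambda_s\geq\omega^2\geq1/m$, the function $\lambda_s$ varies by at most a factor two between neighboring grid points. Therefore,
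\[
 \E(\Theta_s-\Theta_{\lfloor ms\rfloor/m})^2\leq C\big(m^{-1}\lambda_s^{\beta-2}+m^{-2}\lambda_s^{\beta-3}\big)\leq Cm^{-1}\lambda_s^{\beta-2}.
\]
So $\E[I_3^2]\leq Cm^{-1}\int_{\omega^2}^2\lambda^{\beta-2}\D\lambda$. This is at most $C\omega^{2\beta}$ in the first case, where $\beta\leq1/2$, and at most $C\log(2m)/m$ in the second.

For $I_4$, note that the variables $m(\Delta X_i)^2$ have conditional means in $[(1-\eta)v,v]$ and bounded fourth moments. The Burkholder inequality for the centered sum gives $\|\widehat v_j-v\|_4\leq C(\eta+j^{-1/2})$. The derivative of $\partial_xu(x,v'\lambda)$ with respect to $v'$ is $\lambda\partial_x^3u/2$, which is bounded by $C\lambda^{-1/2}\varphi_\lambda(x)$. By the Cauchy--Schwarz inequality, \eqref{eq:B2} and $\lambda_{(j-1)/m}\geq(m-j+1)/m$,
\[
 \E[I_4^2]\leq\frac Cm\sum_{j=1}^m\Big(\eta^2+\frac1j\Big)\lambda_{(j-1)/m}^{\beta/2-1}\leq C\eta^2+C\sum_{j=1}^m\frac1{j(m-j+1)}\leq C\Big\{\eta^2+\frac{\log(2m)}m\Big\}.
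\]

The second case is now complete. In the first, $\log(2m)/m\leq C\omega$, and it remains to bound $\omega^{2\beta}=\omega^{1-\eta}$ for $\eta>0$. If $\omega\geq\eta^4$, then $\omega^{1-\eta}\leq\eta^{-4\eta}\omega\leq C\omega$. Otherwise, $\omega^{1-\eta}\leq\sqrt\omega\leq\eta^2$.
\end{proof}

\begin{lem}\label{lem:3}
Let $g_t$ and $\omega$ be given by \eqref{eq:quant} and \eqref{eq:omega}. Under \textup{D1} and \textup{D3}, $\rho_t\geq c\sqrt{\omega/n}$.
\end{lem}

\begin{proof}
Let $w^2=\lceil m\omega^2\rceil/m$. Then $1-w^2$ is a grid point, and $\omega\leq w\leq\min\{1,\sqrt2\,\omega\}$. Let $\mathcal A$ be the $\sigma$-field at time $1-w^2$ of the filtration in D1. Put $Z'=Z_{1-w^2}$ and $\xi=(Y-Z')/w$. The exponential martingale gives
\[
 \exp(z^2v_0/4)\leq\E[\exp(z\xi)\mid\mathcal A]\leq\exp(z^2v_1/2),\qquad z\in\R.
\]
We apply Chernoff's bound, and the Paley--Zygmund inequality to $\exp(z\xi)$ with $|z|$ large. For each $x>0$, this yields a constant $c(x)>0$ such that
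\begin{equation}\label{eq:B3}
 \p(|\xi|\geq x\mid\mathcal A)\leq2\exp\{-x^2/(2v_1)\},\qquad\p(\pm\xi\geq x\mid\mathcal A)\geq c(x).
\end{equation}

We first show that $Z'$ is near $x_1$ sufficiently often. By \eqref{eq:B3}, $|Y-Z'|\leq Cw$ with conditional probability at least $1/2$. As the density of $Y$ is bounded, $Z'$ falls in any interval of length $w$ with probability at most $Cw$. For an integer $\ell\geq2$, let $F=\{|Z'-x_1|\leq\ell w\}$. Splitting the complement of $F$ into intervals of length $w$, we get from D3 and \eqref{eq:B3} that
\[
 2f_0^2w\leq\p(|Y-x_1|\leq w)\leq\p(F)+Cw\sum_{i\geq\ell}\exp\{-(i-1)^2/(2v_1)\}.
\]
Fix $\ell$ so large that $\p(F)\geq f_0^2w$. Put $\ell_1=\ell+2$. By \eqref{eq:B3}, there is a constant $\ell_2>\ell_1$ such that $\xi$ lies in each of the intervals
\begin{equation}\label{eq:B4}
 [-\ell_2,-\ell_1],\qquad[\ell_1,\ell_2],\qquad[\ell_2+1,\infty)
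\end{equation}
with conditional probability at least $c$. Recall that $|x_1-x_2|\leq w$. On $F$, the criterion $\psi=g(Z'+w\xi)$ therefore takes one value on the first interval and another on the last two, and these values differ by one.

Suppose that $\omega=m^{-1/2}$. Then only the last return remains after time $1-w^2$, so that, given $\mathcal A$, every gain is affine in $\xi$. Assume that an affine function is within $\epsilon$ of $\psi$ at some point of each interval in \eqref{eq:B4}. The last two intervals force its slope to be at most $2\epsilon$ in absolute value. The first two then give $1\leq2\epsilon+4\ell_2\epsilon$. Hence, every affine function differs from $\psi$ by more than $1/(3+4\ell_2)$ on the whole of one interval. It follows that $\Var(\psi-H\cdot X\mid\mathcal A)\geq c$ on $F$. So $R(K)^2\geq c\omega$ for all $K$, which proves the claim in this case.

Suppose that $\omega>m^{-1/2}$, so that $\omega^{3/2}\leq\kappa\sqrt n$. On $F$, the conditional standard deviation of $\psi$ is at least some constant $c_1>0$. That of a gain with $\|H\|\leq K$ is at most $K\omega\sqrt{2v_1}$. If the latter is at most $c_1/2$, then $R(K)^2\geq\p(F)c_1^2/4\geq c\omega$. If not, then $\kappa K\geq c\kappa/\omega\geq c\sqrt{\omega/n}$. In either case, $R(K)/\sqrt n+\kappa K\geq c\sqrt{\omega/n}$.
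\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andersen and Bollerslev(1998)]{AB98}
Andersen TG, Bollerslev T. 1998. Answering the skeptics: Yes, standard volatility models do provide accurate forecasts. \textit{International Economic Review} 39: 885--905.

\bibitem[Bertsekas and Shreve(1978)]{BS78}
Bertsekas DP, Shreve SE. 1978. \textit{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press.

\bibitem[Burkholder(1988)]{Bur88}
Burkholder DL. 1988. Sharp inequalities for martingales and stochastic integrals. \textit{Ast\'erisque} 157--158: 75--94.

\bibitem[Chamberlain(1992)]{Cha92}
Chamberlain G. 1992. Comment: Sequential moment restrictions in panel data. \textit{Journal of Business \& Economic Statistics} 10: 20--26.

\bibitem[Choe and Ramdas(2024)]{CR24}
Choe YJ, Ramdas A. 2024. Comparing sequential forecasters. \textit{Operations Research} 72: 1368--1387.

\bibitem[Clewlow and Carverhill(1994)]{CC94}
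Clewlow L, Carverhill A. 1994. On the simulation of contingent claims. \textit{Journal of Derivatives} 2: 66--74.

\bibitem[Coelho(2026)]{Coe26}
Coelho R. 2026. Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

\bibitem[Dang et~al.(2023)]{Dea23}
Dang T, Lee JCH, Song M, Valiant P. 2023. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. \textit{Advances in Neural Information Processing Systems} 36.

\bibitem[Diebold and Mariano(1995)]{DM95}
Diebold FX, Mariano RS. 1995. Comparing predictive accuracy. \textit{Journal of Business \& Economic Statistics} 13: 253--263.

\bibitem[Donoho and Liu(1991)]{DL91}
Donoho DL, Liu RC. 1991. Geometrizing rates of convergence, II. \textit{Annals of Statistics} 19: 633--667.

\bibitem[El Karoui et~al.(1998)]{EJS98}
El Karoui N, Jeanblanc-Picqu\'e M, Shreve SE. 1998. Robustness of the Black and Scholes formula. \textit{Mathematical Finance} 8: 93--126.

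\bibitem[F\"ollmer and Sondermann(1986)]{FS86}
F\"ollmer H, Sondermann D. 1986. Hedging of non-redundant contingent claims. In \textit{Contributions to Mathematical Economics}, 205--223. North-Holland.

\bibitem[Giacomini and White(2006)]{GW06}
Giacomini R, White H. 2006. Tests of conditional predictive ability. \textit{Econometrica} 74: 1545--1578.

\bibitem[Gobet and Temam(2001)]{GT01}
Gobet E, Temam E. 2001. Discrete time hedging errors for options with irregular payoffs. \textit{Finance and Stochastics} 5: 357--367.

\bibitem[Henderson and Glynn(2002)]{HG02}
Henderson SG, Glynn PW. 2002. Approximating martingales for variance reduction in Markov process simulation. \textit{Mathematics of Operations Research} 27: 253--271.

\bibitem[Hoga and Dimitriadis(2021)]{HD21}
Hoga Y, Dimitriadis T. 2021. On testing equal conditional predictive ability under measurement error. arXiv:2106.11104.

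\bibitem[Holzmann and Klar(2023)]{HK23}
Holzmann H, Klar B. 2023. Using proxies to improve forecast evaluation. \textit{Annals of Applied Statistics} 17: 2236--2255.

\bibitem[Hu et~al.(2016)]{HWZ16}
Hu M, Wang F, Zheng G. 2016. Quasi-continuous random variables and processes under the $G$-expectation framework. \textit{Stochastic Processes and their Applications} 126: 2367--2387.

\bibitem[Larsson et~al.(2025)]{LRR25}
Larsson M, Ramdas A, Ruf J. 2025. Testing hypotheses generated by constraints. arXiv:2504.02974.

\bibitem[Li and Patton(2018)]{LP18}
Li J, Patton AJ. 2018. Asymptotic inference about predictive accuracy using high frequency data. \textit{Journal of Econometrics} 203: 223--240.

\bibitem[Neuberger(2012)]{Neu12}
Neuberger A. 2012. Realized skewness. \textit{Review of Financial Studies} 25: 3423--3455.

\bibitem[Patton(2011)]{Pat11}
Patton AJ. 2011. Volatility forecast comparison using imperfect volatility proxies. \textit{Journal of Econometrics} 160: 246--256.

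\bibitem[Polyanskiy and Wu(2019)]{PW19}
Polyanskiy Y, Wu Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Rockafellar and Uryasev(2002)]{RU02}
Rockafellar RT, Uryasev S. 2002. Conditional value-at-risk for general loss distributions. \textit{Journal of Banking \& Finance} 26: 1443--1471.

\bibitem[Wang et~al.(2022)]{WWZ22}
Wang Q, Wang R, Ziegel J. 2022. E-backtesting. arXiv:2209.00991.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR24}
Waudby-Smith I, Ramdas A. 2024. Estimating means of bounded random variables by betting. \textit{Journal of the Royal Statistical Society, Series B} 86: 1--27.

\bibitem[Zinkevich et~al.(2006)]{Zea06}
Zinkevich M, Bowling M, Bard N, Kan M, Billings D. 2006. Optimal unbiased estimators for evaluating agent performance. In \textit{Proceedings of the 21st National Conference on Artificial Intelligence}.

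\end{thebibliography}

\end{document}
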